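# A one-step proof of feasibility and stability for robust self-triggered DMPC under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ma and Xu (2020) state recursive feasibility, constraint satisfaction and input-to-state stability for a self-triggered distributed model predictive control (DMPC) scheme with local and global constraints. Their feasibility theorem is false as printed. Two disturbance bounds need correcting, and a subsystem cannot always switch to its terminal feedback independently of the others. We prove all three properties with the corrected bounds and a feasibility test for switching, assuming as they do initial feasibility and exact optimization. The proof repeats a single linear shift of the predicted trajectory at every time step. It needs no multi-step error or cost estimate and no Lyapunov theorem. It gives an exponential stability bound with linear gain for every triggering rule whose intervals do not exceed the horizon. Three counterexamples show that the printed statement fails at each corrected point.

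## 1. Introduction

Consider $M$ disturbed linear subsystems

$$x^i(t+1)=A^ix^i(t)+B^iu^i(t)+w^i(t),\qquad w^i(t)\in\mathcal W^i,\quad i=1,\dots,M. \tag{1}$$

At every time they must obey the local constraints

$$x^i(t)\in\mathcal X^i,\qquad u^i(t)\in\mathcal U^i \tag{2}$$

and the global constraint

$$\sum_{i=1}^M\big(\Psi_x^ix^i(t)+\Psi_u^iu^i(t)\big)\le\mathbf 1_p. \tag{3}$$

Robust MPC commonly enforces such constraints by tightening them along a nominal prediction (Chisci, Rossiter & Zappa, 2001). Dual-mode control with nested terminal sets goes back to Michalska and Mayne (1993). For controllers that optimize at every step, Limon, Alamo and Camacho (2002) proved feasibility and input-to-state stability (ISS) under open-loop tightening by shifting the previous solution one step. Tightening of global constraints in DMPC was studied by Wang and Ong (2017).

A self-triggered controller applies several inputs between optimizations (Dai, Yang, Qiang & Xia, 2019; Dai, Cannon, Yang & Yan, 2021), as does packetized predictive control (Quevedo & Nešić, 2011). The usual analysis builds a candidate solution for each possible interval length and estimates its accumulated error and cost. Sharifi Kolarijani et al. (2018) use such candidates to obtain feasibility between events. Chen and Li (2024), in a nonlinear setting, also compare their costs at consecutive instants.

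Li, Ma and Xu (2020), cited below as LMX, apply the multi-step analysis to (1)–(3). Their main results are Theorem 4.2, on feasibility and constraint satisfaction, and Theorem 4.5, on ISS. The proofs import two multi-step estimates from Dai et al. (2019) and the ISS Lyapunov theorem of Jiang and Wang (2001). They treat nominal and actual constraints separately and divide the closed loop into three phases.

The contributions of the present paper are the following.

1) The hypotheses of LMX are corrected in three places, since their Theorem 4.2 cannot be proved as printed. In the local disturbance bound, $(1-\|A^i\|)^N$ becomes $1-\|A^i\|^N$. In the global bound, the largest eigenvalue of $P^i$ becomes the smallest. A subsystem that switches to feedback reserves a share of (3), and may switch only if the remaining problem is feasible.

2) Under these hypotheses, feasibility and constraint satisfaction in all modes follow from one induction on a one-step lemma.

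3) Under the same hypotheses, exponential ISS on the feasible set follows from the triangle inequality, because the shift is linear and the square root of the cost is a norm.

The ingredients are known. The shift is the one used by Limon et al. (2002). Carrying an input sequence along with the state is standard in suboptimal MPC (Allan, Bates, Risbeck & Rawlings, 2017). The square root of the optimal cost is used by Liao-McPherson et al. (2022). The simplification comes from continuing the shift between sampling instants, where nothing is computed, so that no lemma involves the length of a sampling interval.

Sections 2 and 3 describe the tubes and the scheme. Section 4 proves the theorems, Section 5 gives the counterexamples, and Section 6 concludes. Two short verifications are in the appendices. No cited result is used in any proof.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|z\|_P^2=z^TPz$. The smallest and largest eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$. Vector inequalities are componentwise, and $\mathbf 1_p$ is the vector of $p$ ones. The Minkowski sum is $\oplus$, and $\mathcal X\ominus\mathcal R=\{z:z+\mathcal R\subseteq\mathcal X\}$. Dropping the superscript $i$ gives the stacked vector, block-diagonal matrix or product set.

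## 2. Preliminaries and properties of the tubes

Fix a horizon $N\ge1$. A *plan* is a nominal trajectory

$$\pi=(z_0,\dots,z_N;\,u_0,\dots,u_{N-1}),\qquad z_{l+1}=Az_l+Bu_l.$$

Its cost, with positive definite weights $Q^i,R^i,P^i$, is

$$J(\pi)=\sum_{l=0}^{N-1}\big(\|z_l\|_Q^2+\|u_l\|_R^2\big)+\|z_N\|_P^2. \tag{4}$$

Plans form a finite-dimensional vector space on which $\nu=\sqrt J$ is a norm.

The first two standing assumptions are contained in those of LMX.

**(A1)** The sets $\mathcal X^i$ and $\mathcal U^i$ are compact, and $0\in\mathcal W^i\subseteq\{w:\|w\|\le\bar w^i\}$.

**(A2)** There are gains $K^i$ such that $\Phi^i=A^i+B^iK^i$ satisfies

$$(\Phi^i)^TP^i\Phi^i+Q^i+(K^i)^TR^iK^i=P^i. \tag{5}$$

The sets $\mathcal X_r^i=\{z:\|z\|_{P^i}\le r^i\}$ and $\mathcal X_\varepsilon^i=\{z:\|z\|_{P^i}\le\varepsilon^i\}$, with $r^i>0$, satisfy

$$\mathcal X_r^i\subseteq\mathcal X^i,\qquad K^i\mathcal X_r^i\subseteq\mathcal U^i,\qquad \sqrt{1-\frac{\lambda_{\min}(Q^i)}{\lambda_{\max}(P^i)}}\;r^i\le\varepsilon^i\le r^i. \tag{6}$$

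The *feedback plan from* $x$ is given by $z_l=\Phi^lx$ and $u_l=Kz_l$. We use the same term for a single subsystem.

Define the error sets, tightened sets and error radii by

$$\mathcal R_0^i=\{0\},\quad \mathcal R_{l+1}^i=\mathcal R_l^i\oplus(A^i)^l\mathcal W^i,\quad \mathcal Z_l^i=\mathcal X^i\ominus\mathcal R_l^i,\quad d_l^i=\bar w^i\sum_{j=0}^{l-1}\|A^i\|^j.$$

The *local condition* on the disturbance is

$$\sqrt{\lambda_{\max}(P^i)}\;d_N^i\le r^i-\varepsilon^i\qquad\text{for all }i. \tag{7}$$

This is the local condition of LMX with $1-\|A^i\|^N$ in place of the printed $(1-\|A^i\|)^N$. It is the inequality that their Appendix B uses.

**Lemma 2.1.** *Under (A1), (A2) and (7), for every $i$:*

*(a) $\Phi^i\mathcal X_r^i\subseteq\mathcal X_\varepsilon^i$;*

*(b) $\mathcal X_\varepsilon^i\oplus(A^i)^l\mathcal W^i\subseteq\mathcal X_r^i$ for $0\le l<N$, and $\mathcal X_\varepsilon^i\subseteq\mathcal Z_l^i$ for $0\le l\le N$;*

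*(c) $\mathcal Z_{l+1}^i\oplus(A^i)^l\mathcal W^i\subseteq\mathcal Z_l^i$ for $l\ge0$.*

*Proof.* By (5), $\|\Phi^iz\|_{P^i}^2\le\big(1-\lambda_{\min}(Q^i)/\lambda_{\max}(P^i)\big)\|z\|_{P^i}^2$, so (6) gives (a). Points of $\mathcal R_N^i$ have norm at most $d_N^i$, so (7) gives $\mathcal X_\varepsilon^i\oplus\mathcal R_N^i\subseteq\mathcal X_r^i\subseteq\mathcal X^i$. Since $0\in\mathcal W^i$, the set $\mathcal R_N^i$ contains $(A^i)^l\mathcal W^i$ for $l<N$ and $\mathcal R_l^i$ for $l\le N$. This gives (b). Part (c) follows from the recursion defining $\mathcal R_{l+1}^i$. ∎

## 3. The robust DMPC scheme with coupled constraints

### 3.1. Constraint tightening

Let $\Psi_N^i=\Psi_x^i+\Psi_u^iK^i$. The margins for the global constraint, denoted $\epsilon(l)$ in LMX, are

$$\eta_l=\sum_{i=1}^M\|\Psi_x^i\|\,d_l^i\quad(0\le l<N),\qquad \eta_N=\sum_{i=1}^M\|\Psi_N^i\|\,d_N^i. \tag{8}$$

LMX require them to increase strictly. We need only the following.

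**(A3)** $\eta_{N-1}\le\eta_N$.

The *global condition* on the disturbance is

$$c^i+\|\Psi_N^i\|\,d_N^i\le\frac1M\quad\text{for all }i,\qquad\text{where } c^i=\frac{\|\Psi_N^i\|\,r^i}{\sqrt{\lambda_{\min}(P^i)}}. \tag{9}$$

This is the global condition of LMX with $\lambda_{\min}$ in place of $\lambda_{\max}$. Its purpose, there as here, is to bound $\Psi_N^iz$ on $\mathcal X_r^i$, whose longest semi-axis is $r^i/\sqrt{\lambda_{\min}(P^i)}$.

Let $S\subseteq\{1,\dots,M\}$ be the set of subsystems that have switched to feedback. Each of them reserves the share $c^i$ of the global constraint, so we put

$$h_S(z,u)=\sum_{i\notin S}\big(\Psi_x^iz^i+\Psi_u^iu^i\big)+\sum_{i\in S}c^i\mathbf 1_p.$$

A plan is *$S$-feasible* if

$$z_l\in\mathcal Z_l,\quad u_l\in\mathcal U\quad(0\le l<N),\qquad z_N\in\mathcal X_\varepsilon, \tag{10a}$$

$$h_S(z_l,u_l)\le(1-\eta_l)\mathbf 1_p\quad(0\le l<N), \tag{10b}$$

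$$\pi^i\text{ is the feedback plan from a point of }\mathcal X_r^i\quad(i\in S). \tag{10c}$$

Problem $\mathbb P_S(x)$ is to minimize $J$ over the $S$-feasible plans with $z_0=x$. By compactness, it has a minimizer whenever it is feasible. Problem $\mathbb P_\emptyset(x)$ is exactly the problem $\mathbb P_\epsilon(x)$ in equation (18) of LMX.

**Lemma 3.1.** *Under (A1)–(A3), (7) and (9), for every $S$:*

*(a) the feedback plan of subsystem $i$ from a point of $\mathcal X_r^i$ stays in $\mathcal X_r^i$ and satisfies its part of (10a);*

*(b) $h_S(z,Kz)\le(1-\eta_l)\mathbf 1_p$ for all $z\in\mathcal X_r$ and $0\le l\le N$;*

*(c) the feedback plan from any $x\in\mathcal X_r$ is $S$-feasible, and every $S$-feasible plan is $\emptyset$-feasible.*

The proof is in Appendix A. By part (b), the terminal inequality (15b) of LMX holds automatically.

### 3.2. Self-triggered algorithm

**Algorithm 1.** Set $t_0=0$ and $S_{-1}=\emptyset$. For $k=0,1,\dots$:

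1. Measure $x(t_k)$. Choose any $S_k\supseteq S_{k-1}$ for which $\mathbb P_{S_k}(x(t_k))$ is feasible.
2. Compute a minimizer $\pi_k^*$ of this problem, with inputs $u_0^*,\dots,u_{N-1}^*$.
3. Choose $M_k\in\{1,\dots,N\}$ by any rule, and set $t_{k+1}=t_k+M_k$.
4. For $0\le l<M_k$, apply $u^i(t_k+l)=u_l^{*,i}$ if $i\notin S_k$, and $u^i(t_k+l)=K^ix^i(t_k+l)$ if $i\in S_k$.

Step 3 includes the triggering rule of LMX. They carry out step 2 by a distributed multiplier method and take its output to be an exact minimizer. We make the same assumption, so the solver plays no further role.

Step 1 includes three policies of interest.

- Taking $S_k=\emptyset$ throughout gives the closed loop (30) of LMX, which is the subject of their stability theorem.
- All subsystems may switch together once $x(t_k)\in\mathcal X_r$. By Lemma 3.1(c), no test is needed in this case.
- Each subsystem may switch when it is in $\mathcal X_\varepsilon^i$, provided the resulting problem is feasible. This is Algorithm 2 of LMX with the reserved share and the test added.

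## 4. Main properties of the scheme

For a plan $\pi$ and a vector $w$, define the shifted plan $\pi^+=T_S(\pi,w)$ subsystem by subsystem. For $i\in S$, it is the feedback plan from $z_1^i+w^i$. For $i\notin S$, it is

$$\begin{aligned} z_l^{+,i}&=z_{l+1}^i+(A^i)^lw^i\quad(0\le l\le N-1), & z_N^{+,i}&=\Phi^iz_{N-1}^{+,i},\\ u_l^{+,i}&=u_{l+1}^i\quad(0\le l\le N-2), & u_{N-1}^{+,i}&=K^iz_{N-1}^{+,i}. \end{aligned} \tag{11}$$

Then $\pi^+$ is a plan starting at $Az_0+Bu_0+w$, and $T_S$ is linear in the pair $(\pi,w)$.

**Lemma 4.1 (One step).** *Under (A1)–(A3), (7) and (9), if $\pi$ is $S$-feasible and $w\in\mathcal W$, then $T_S(\pi,w)$ is $S$-feasible.*

The proof is in Appendix B. Repeating this step gives the first theorem.

**Theorem 4.2 (Recursive feasibility and constraint satisfaction).** *Assume (A1)–(A3), (7) and (9), and let $\mathbb P_\emptyset(x(0))$ be feasible. For all disturbances $w(t)\in\mathcal W$ and all choices in Algorithm 1:*

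*(i) the choice $S_k=S_{k-1}$ is always available in step 1, and $\mathbb P_\emptyset(x(t))$ is feasible at every time $t$;*

*(ii) the constraints (2) and (3) hold at every time $t$.*

*Proof.* Attach a plan $\pi(t)$ to each time as follows. Put $\pi(t_k)=\pi_k^*$. For $t_k\le t<t_{k+1}$, put

$$\hat\pi(t+1)=T_{S_k}(\pi(t),w(t)),\qquad \pi(t+1)=\hat\pi(t+1)\ \text{ if } t+1<t_{k+1}. \tag{12}$$

These plans serve only in the proof. The controller does not compute them.

Suppose step 1 can be carried out at $t_k$, as it can for $k=0$. By Lemma 4.1, all the plans in (12) are $S_k$-feasible.

We check that $\pi(t)$ begins with the actual pair $(x(t),u(t))$. For $i\notin S_k$, each shift moves the inputs forward one place and writes a new input only in the last place. After $l\le N-1$ shifts, the first input is therefore $u_l^{*,i}$. For $i\in S_k$, the first input is $K^i$ times the first state. So if $\pi(t)$ starts at $x(t)$, as it does at $t=t_k$, then its first input is $u(t)$, and $\hat\pi(t+1)$ starts at $Ax(t)+Bu(t)+w(t)=x(t+1)$.

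In particular, $\hat\pi(t_{k+1})$ is feasible for $\mathbb P_{S_k}(x(t_{k+1}))$, which completes the induction on $k$. By Lemma 3.1(c), every $\pi(t)$ is $\emptyset$-feasible. This proves (i). Since $\mathcal Z_0=\mathcal X$ and $\eta_0=0$, the constraints of $\mathbb P_\emptyset$ at $l=0$ are (2) and (3). This proves (ii). ∎

We turn to stability, which is understood on the set of feasible initial states.

**Definition 4.3** (cf. Jiang & Wang, 2001). The closed loop is *ISS on a set* $\mathcal F$ if there are a $\mathcal{KL}$ function $\beta$ and a $\mathcal K$ function $\gamma$ such that

$$\|x(t)\|\le\beta(\|x(0)\|,t)+\gamma\Big(\max_{0\le s<t}\|w(s)\|\Big)$$

for all $x(0)\in\mathcal F$, all disturbances in $\mathcal W$ and all $t\ge0$. An empty maximum is zero.

**Lemma 4.4.** *Under (A1)–(A3), (7) and (9), there are constants $L>0$ and $C>1$ such that, for every $S$:*

*(a) $\nu(T_S(\pi,w))\le\sqrt{\nu(\pi)^2-\|z_0\|_Q^2}+L\|w\|$ for every $S$-feasible $\pi$ and every $w$;*

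*(b) $\nu(\pi^*)\le C\|x\|_Q$ for every minimizer $\pi^*$ of $\mathbb P_S(x)$.*

*Proof.* (a) The plan $T_S(\pi,0)$ is $(z_1,\dots,z_N,\Phi z_N;\,u_1,\dots,u_{N-1},Kz_N)$. By (5), its cost is $J(\pi)-\|z_0\|_Q^2-\|u_0\|_R^2$. Apply the triangle inequality to $T_S(\pi,w)=T_S(\pi,0)+T_S(0,w)$, with $L$ the largest operator norm of the finitely many linear maps $w\mapsto T_S(0,w)$.

(b) This is the standard extension of a local cost bound (Rawlings & Mayne, 2009). If $x\in\mathcal X_r$, the feedback plan is $S$-feasible by Lemma 3.1(c), and its cost telescopes to $\|x\|_P^2$ by (5). Outside the neighbourhood $\mathcal X_r$ of the origin, $\|x\|_Q$ is bounded away from zero, while $\nu$ is bounded on feasible plans by (A1). ∎

**Theorem 4.5 (Input-to-state stability).** *Assume (A1)–(A3), (7) and (9). Then system (1) under Algorithm 1 is ISS on the set where $\mathbb P_\emptyset$ is feasible. More precisely, with $\theta=\sqrt{1-C^{-2}}\in(0,1)$ and for all choices in the algorithm,*

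$$\|x(t)\|_Q\le C^{M+1}\theta^{t/N}\|x(0)\|_Q+\frac{C^MLN}{1-\theta}\max_{0\le s<t}\|w(s)\|. \tag{13}$$

*If $S_k=S_0$ for all $k$, the right-hand side may be divided by $C^M$.*

*Proof.* Use the plans (12) and put $v(t)=\nu(\pi(t))$, so that $\|x(t)\|_Q\le v(t)$. At a sampling instant, Lemma 4.4(b) gives $\|x(t)\|_Q\ge v(t)/C$. Hence Lemma 4.4(a) gives

$$\nu(\hat\pi(t+1))\le\theta_tv(t)+L\|w(t)\|,$$

where $\theta_t=\theta$ at sampling instants and $\theta_t=1$ at other times.

Unless $S$ grows at time $t+1$, we have $v(t+1)\le\nu(\hat\pi(t+1))$, either by (12) or by optimality. The set $S$ grows at most $M$ times, and at those times $v(t+1)\le C\|x(t+1)\|_Q\le C\nu(\hat\pi(t+1))$. Iterating,

$$v(t)\le C^M\Big(v(0)\prod_{0\le\tau<t}\theta_\tau+L\sum_{s=0}^{t-1}\|w(s)\|\prod_{s<\tau<t}\theta_\tau\Big).$$

Time $0$ is a sampling instant, and any $N$ consecutive times contain one. The first product is therefore at most $\theta^{t/N}$, and the second is at most $\theta^{\lfloor(t-1-s)/N\rfloor}$. Now (13) follows from $v(0)\le C\|x(0)\|_Q$ and $\sum_{j\ge0}\theta^{\lfloor j/N\rfloor}=N/(1-\theta)$. If $S$ never grows after time $0$, the factor $C^M$ does not arise. ∎

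## 5. Numerical counterexamples

Each example satisfies the printed hypotheses of Theorem 4.2 of LMX, including their choice of $K^i$ as the LQ optimal gain, and violates its conclusion. Each isolates one correction. In the first two, no controller at all can meet the constraints.

**Example 5.1 (The local condition).** Take $M=1$, $N=3$ and

$$A=2,\quad B=1,\quad Q=4,\quad R=5,\quad P=20,\quad K=-8/5.$$

Let $\mathcal X=[-10,10]$, $\mathcal U=[-8,8]$, $\mathcal W=[-0.5,0.5]$, $\mathcal X_r=[-5,5]$ and $\mathcal X_\varepsilon=[-4.5,4.5]$. Let the global constraint be $x/100\le1$. Then (A1)–(A3) and (9) hold. So does the printed local condition

$$\bar w\le\frac{(r-\varepsilon)(1-\|A\|)}{\sqrt P\,(1-\|A\|)^N}=0.5.$$

From $x(0)=7.55$, the inputs $u_l=-8$ give a feasible plan with states $7.55,\ 7.1,\ 6.2,\ 4.4$. However, if $w(t)=0.5$ for all $t$, every admissible input gives $x(t+1)-7.5\ge2(x(t)-7.5)$. The state therefore leaves $\mathcal X$.

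**Example 5.2 (The global condition).** Take $M=N=1$, $D=\operatorname{diag}(1,100)$ and

$$A=2I,\quad B=I,\quad Q=4D,\quad R=5D,\quad P=20D,\quad K=-\tfrac85I.$$

Let $\mathcal X=[-4,4]^2$, $\mathcal U=[-7,7]^2$, $r=\sqrt{320}$, $\varepsilon=0.999r$ and $\bar w=10^{-4}$. Let the global constraint be $-[u]_1\le1$, where $[\cdot]_1$ is the first coordinate. Then (A1)–(A3) and (7) hold. So does the printed global condition, because

$$\|\Psi_N\|\Big(\frac r{\sqrt{\lambda_{\max}(P)}}+\bar w\Big)=1.6\times0.4001<1.$$

From $x(0)=(2,0)$, the input $(-1,0)$ gives a feasible plan ending at $(3,0)$. However, with $w=0$ the global constraint forces $[x(t+1)]_1\ge2[x(t)]_1-1$. Thus $[x(2)]_1\ge5$, and $x(2)\notin\mathcal X$.

**Example 5.3 (Unconditional switching).** Take $N=5$ and two scalar subsystems with

$$A^i=B^i=Q^i=1,\quad R^i=P^i=2,\quad K^i=-1/2.$$

Let $\mathcal X^i=[-10,10]$, $\mathcal U^i=[-1,1]$, $\mathcal W^i=[-0.1,0.1]$, $\mathcal X_r^i=[-2,2]$ and $\mathcal X_\varepsilon^i=[-1.5,1.5]$. With superscripts indexing the subsystems, let the global constraint be

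$$(2u^1+x^2)/5\le1.$$

Here $\eta_l=l/50$ for $l\le4$ and $\eta_5=1/5$. Assumptions (A1)–(A3) hold, and (7) and (9) hold with equality.

From $x(0)=(0,6)$, take $u^1=(-\tfrac12,-\tfrac12,0,0,0)$ and $u^2=(-1,\dots,-1)$. This plan ends at $(-1,1)$, and the left-hand side of the global constraint takes the values $1,\frac45,\frac45,\frac35,\frac25$. So the plan is feasible.

Since $x^1(0)\in\mathcal X_\varepsilon^1$, Algorithm 2 of LMX applies $u^1(0)=K^1x^1(0)=0$. The left-hand side of (3) is then $6/5$, whatever subsystem 2 does. Their proof identifies the feedback input with the planned input at this point, and here the two differ.

## 6. Conclusions

Under the corrected disturbance bounds and the switching test, with exact optimization and a feasible initial state, the conclusions of both main theorems of LMX follow from one linear shift. The shift preserves feasibility, its first entry is the actual state and input, and the triangle inequality controls its cost. The triggering rule enters only through the bound $M_k\le N$. Convergence and early termination of the distributed solver are not addressed here.

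## Appendix A. Proof of Lemma 3.1

(a) The first state lies in $\mathcal X_r^i\subseteq\mathcal X^i=\mathcal Z_0^i$. By Lemma 2.1(a) and (b), each later state $z_l^i$ lies in $\mathcal X_\varepsilon^i\subseteq\mathcal X_r^i\cap\mathcal Z_l^i$. The inputs lie in $\mathcal U^i$ by (6).

(b) On $\mathcal X_r^i$ we have $\|z^i\|\le r^i/\sqrt{\lambda_{\min}(P^i)}$, and hence $\Psi_N^iz^i\le c^i\mathbf 1_p$. Summing (9) over $i$ and using (8) and (A3) gives $\sum_ic^i\le1-\eta_N\le1-\eta_l$.

(c) The first assertion follows from (a) and (b). Along an $S$-feasible plan, each $i\in S$ has $\Psi_x^iz_l^i+\Psi_u^iu_l^i=\Psi_N^iz_l^i\le c^i\mathbf 1_p$. Thus $h_\emptyset\le h_S$ along the plan, which gives the second. ∎

## Appendix B. Proof of Lemma 4.1

*Constraints (10a) and (10c).* For $i\in S$, Lemma 2.1(a) and (b) give $z_1^i+w^i=\Phi^iz_0^i+w^i\in\mathcal X_r^i$. So (10c) holds, and Lemma 3.1(a) gives (10a).

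For $i\notin S$, we have $z_{l+1}^i\in\mathcal Z_{l+1}^i$ for all $0\le l<N$, the last case because $\mathcal X_\varepsilon^i\subseteq\mathcal Z_N^i$. Lemma 2.1(c) then gives $z_l^{+,i}\in\mathcal Z_l^i$. By Lemma 2.1(b),

$$z_{N-1}^{+,i}=z_N^i+(A^i)^{N-1}w^i\in\mathcal X_r^i.$$

So the one new input lies in $\mathcal U^i$ by (6), and $z_N^{+,i}\in\mathcal X_\varepsilon^i$ by Lemma 2.1(a).

*Constraint (10b).* For $l\le N-2$, definition (8) gives $\eta_{l+1}-\eta_l=\sum_i\|\Psi_x^i\|\|A^i\|^l\bar w^i$. Therefore

$$h_S(z_l^+,u_l^+)=h_S(z_{l+1},u_{l+1})+\sum_{i\notin S}\Psi_x^i(A^i)^lw^i\le(1-\eta_l)\mathbf 1_p.$$

For $l=N-1$, we have $z_{N-1}^+\in\mathcal X_r$ and $u_{N-1}^+=Kz_{N-1}^+$, so Lemma 3.1(b) applies. ∎
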